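# Fisher Masking Makes Sharpness-Aware Minimization Minimax Optimal on Noisy Sparse Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Fisher-masked sharpness-aware minimization (FSAM) perturbs only the $k$ parameters with the largest Fisher information. It has been reported to generalize better than SAM, but its existing guarantees do not depend on the mask. We prove that the mask can turn a logarithmic error rate into the best possible one. Our setting is a diagonal linear network trained to zero loss on $n$ noisy examples, with $d$ binary features, an $s$-sparse target and noise variance $\sigma^2$. The excess risk has a phase transition at $k_c=d/\sqrt{\pi\log(d/n)}$. Above $k_c$, FSAM has the same solutions as SAM, and its risk is at least of order $\sigma^2/\log(d/n)$. Below $k_c$, it behaves like a square-root Lasso, and we compute its asymptotic risk. At $k=d/\sqrt{\pi\log(d/s)}$ the risk is at most $(1+o(1))\,\sigma^2[2s\log(d/s)/n+\pi n/(2d)]$. This is the optimal rate among interpolators. When $d\ge n^2$, it is minimax optimal among all estimators, *including the constant*.

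## 1 Introduction

Sharpness-aware minimization (SAM; Foret et al., 2021) takes each gradient at adversarially perturbed weights. Zhong et al. (2022) and Mi et al. (2022) restrict the perturbation to the coordinates with the largest empirical Fisher information. One might expect the resulting method, FSAM, to be a cheaper and slightly worse version of SAM. Zhong et al. find instead that it generalizes better when fine-tuning language models, and that perturbing about one parameter in ten works best.

Their theory does not explain this finding. The convergence proof uses the mask only through $\|m\|_\infty\le1$, and the generalization bound is the one for dense SAM. This leaves a basic question: ***why should perturbing fewer parameters generalize better, and how many should be perturbed?***

We answer both parts for noisy sparse regression with a diagonal linear network, a standard model for studying SAM. Here FSAM approaches the interpolators that minimize the sum of the $k$ largest absolute coefficients. Dense SAM penalizes every coefficient, so it stores the label noise in a few large ones, which harms prediction. FSAM leaves small coefficients unpenalized. If $k$ is small enough, it spreads the noise over almost all coordinates and keeps the large coefficients for the signal.

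Our contributions are two-fold. (1) We derive the asymptotic risk of FSAM with explicit constants. A mask size that requires no knowledge of the noise level attains the exact minimax risk, even though FSAM fits every noisy label. (2) We prove that this benefit disappears at a sharp threshold in $k$. In particular, the risk of FSAM decays polynomially in $n$, while that of interpolating SAM decays at best logarithmically.

## 2 Related Work

**SAM and its sparse variants.** Andriushchenko and Flammarion (2022) show that per-example SAM favors sparsity in diagonal networks. Wen et al. (2023) show that, near a manifold of minimizers, SAM with batch size one reduces the trace of the Hessian. The advantages of sparse perturbations reported by Zhong et al. (2022), Mi et al. (2022) and Mueller et al. (2023) are empirical.

**Interpolating noisy data.** With Gaussian features, the minimum $\ell_1$-norm interpolator has risk about $\sigma^2/\log(d/n)$ (Wang et al., 2022; Kur and Pathak, 2026). Donhauser et al. (2022) ask whether norm minimization can approach the minimax rate. For $1$-sparse targets and suitable $d$, they attain it up to logarithms with $\ell_p$ norms. Zhou and Ge (2023) design a parametrization, tuned using $\sigma$, for which gradient descent has risk $O(\sigma^2s\log^5(d)/n)$ when $\tilde\Omega(s^4)\le n\le\tilde O(\sqrt d)$. Muthukumar et al. (2020) obtain the optimal order with an explicit two-stage procedure that runs a sparse estimator and then interpolates its residual.

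Closest to our statistical analysis, Kur et al. (2026) study the same $\ell_1$–$\ell_\infty$ hybrid norm that arises here, and the scale $k_c$ already appears in their work. They consider noiseless Gaussian data with $s\sim n/(2\log(d/n))$, where taking $k$ below $k_c$ destroys exact recovery. Barzilai and Shamir (2026) handle non-Gaussian features by showing that the dual interpolation problem is nearly Euclidean in well-spread directions. We use a second-order form of that idea.

This paper differs from these works in three ways: 1) *the estimator* is the limit of an existing optimizer on a standard network; 2) *the effect* of $k<k_c$ is beneficial, because our labels are noisy and our targets are sparser; 3) *the risk* is determined with its leading constants for all $s\le n^{1-\kappa}$.

## 3 Methodology

We first describe the model and the optimizer, and then identify the solutions that the optimizer selects.

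### 3.1 Diagonal Linear Networks

**Preliminary.** The data are $X\in\{\pm1\}^{n\times d}$, with rows $x_i$ and columns $X_j$, and $y\in\mathbb R^n$. We write $\|\cdot\|$ for the Euclidean norm and $\odot$ for the entrywise product, and we set $\operatorname{sgn}(0)=1$.

**Model.** Following Woodworth et al. (2020), weights $w=(w^+,w^-)\in\mathbb R^{2d}$ represent the predictor $\beta(w)=w^+\odot w^+-w^-\odot w^-$. Put $\tilde x_i=(x_i,-x_i)$. The residual, loss and gradient of example $i$ are

$$r_i=\langle x_i,\beta(w)\rangle-y_i,\qquad \ell_i=r_i^2/2,\qquad \nabla\ell_i=2r_i\,\tilde x_i\odot w .$$

### 3.2 SAM with a Fisher Mask

The empirical Fisher information of a sample $I$ is

$$\hat F=\frac1{|I|}\sum_{i\in I}\nabla\ell_i\odot\nabla\ell_i=\Big(\frac4{|I|}\sum_{i\in I}r_i^2\Big)\,w\odot w .$$

It ranks the parameters by $|w_j|$, and we keep this ranking when $\hat F=0$. Likewise, $\nabla\ell_i/\|\nabla\ell_i\|=\operatorname{sgn}(r_i)\,\tilde x_i\odot w/\|w\|$, and we keep this formula when $r_i=0$.

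> **Algorithm 1 (FSAM).** Input: mask size $1\le k\le 2d$, radius $\rho>0$, refresh interval $T_m$, step sizes $\eta_t>0$, and $w_0$. For $t=0,1,\dots$:
>
> 1. If $T_m$ divides $t$, let $m\in\{0,1\}^{2d}$ indicate $k$ largest entries of $\hat F$.
> 2. Draw $i$ uniformly from $\{1,\dots,n\}$, independently of the past.
> 3. Set $\epsilon=\rho\,m\odot\nabla\ell_i(w_t)/\|\nabla\ell_i(w_t)\|$.
> 4. Set $w_{t+1}=w_t-\eta_t\nabla\ell_i(w_t+\epsilon)$.

Dense SAM is the case $k=2d$. The pseudocode of Zhong et al. (2022) also divides the gradient entrywise by the AMSGrad scale $\sqrt{\hat v_t}$. This scale is positive and nondecreasing, and it is bounded whenever the gradients are. We call that version *adaptive*.

### 3.3 Theoretical Analysis

Let $\|\beta\|_{(k)}$ be the sum of the $k$ largest $|\beta_j|$, with $\|\beta\|_{(k)}=\|\beta\|_1$ if $k$ exceeds the dimension. We use the standard formulas

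$$\|\beta\|_{(k)}=\min_{a+b=\beta}\big(\|a\|_1+k\|b\|_\infty\big)=\max\{\langle g,\beta\rangle:\|g\|_\infty\le1,\ \|g\|_1\le k\}.\tag{1}$$

Let $\mathcal B_k$ be the set of minimizers in the linear program

$$J_k=\min_{X\beta=y}\|\beta\|_{(k)}=\max\{\langle y,\nu\rangle:\|X^\top\nu\|_\infty\le1,\ \|X^\top\nu\|_1\le k\}.\tag{2}$$

Thus $\mathcal B_{2d}=\mathcal B_d$ is the set of minimum $\ell_1$-norm interpolators.

**Assumption 1 (Training).** The matrix $X$ has rank $n$, $y\ne0$, and $w_0$ has no zero entry. The step sizes are deterministic, with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$.

**Theorem 1.** *Let Assumption 1 hold.*

*(a) Suppose that*

$$\rho\le\frac{\sigma_{\min}(X)}{10\,n\sqrt d}\,\min_j|w_{0,j}|\,\exp\Big(-\frac{\|w_0\|^2}{2\|y\|_\infty}\Big).$$

*Then $\operatorname{dist}(\beta(w_t),\mathcal B_k)\to0$ with probability at least $1-C\sum_t\eta_t^2$, where $C$ depends only on $X,y,w_0,\rho,k,T_m$.*

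*(b) Consider Algorithm 1 or its adaptive version, with any radius and any order of the examples. Suppose that no iterate has a zero entry and that $w_t\to w_\infty$, where $X\beta(w_\infty)=y$ and $\|w_\infty\|>\rho$. Then $\beta(w_\infty)\in\mathcal B_k$.*

Part (a) is a global statement about the discrete algorithm, at a fixed radius and with a stale mask. Part (b) shows that a larger radius selects the same set, provided that training still interpolates and the radius is below the weight norm. All proofs are in Appendix A.

## 4 Statistical Setup

**Assumption 2 (Data).** The entries of $X$ are independent uniform signs, and $y=X\beta^*+\sigma\xi$ with $\sigma>0$. The vector $\beta^*$ is deterministic and has at most $s$ nonzero entries. The $\xi_i$ are independent of $X$ and are i.i.d. from a fixed law with mean zero, variance one and finite fourth moment.

**Assumption 3 (Dimensions).** For a fixed $\kappa>0$, we have $1\le s\le n^{1-\kappa}$ and $n^{1+\kappa}\le d\le n^{1/\kappa}$.

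Limits are taken as $n\to\infty$, and $\beta^*$ and $\sigma$ may vary arbitrarily with $n$. "With high probability" (w.h.p.) means with probability tending to one. The excess risk is $R(\beta)=\|\beta-\beta^*\|^2$. With $Z$ standard normal, define

$$\mu=\sqrt{2/\pi},\qquad \lambda=\frac{\mu d}{k},\qquad \lambda_c=\sqrt{2\log(d/n)},\qquad k_c=\frac{\mu d}{\lambda_c},\qquad \psi(u)=\mathbb E(|Z|-u)_+^2 .$$

The conditions on $X$ and $y$ in Assumption 1 hold w.h.p., by Lemma 5 and equation (10) below. Our risk bounds hold for every point of $\mathcal B_k$ simultaneously. By Theorem 1, they therefore apply to every limit point of training.

## 5 Main Results

**Below the threshold, the risk has an explicit form.**

**Theorem 2.** *Let Assumptions 2 and 3 hold, and let $\lambda_c+\lambda_c^{-1/2}\le\lambda\le\log d$. Put*

$$\delta^2=\frac{s\lambda^2}{n}+\frac{d\,\psi(\lambda)}{n}+\frac nd .$$

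*Then, uniformly over $\hat\beta\in\mathcal B_k$,*

$$R(\hat\beta)=\sum_{j=1}^d\min\Big\{\beta_j^{*2},\frac{\sigma^2\lambda^2}{n}\Big\}+\frac{\sigma^2d\,\psi(\lambda)}{n}+\frac{\pi\sigma^2n}{2d}+o_P(\sigma^2\delta^2).\tag{3}$$

The three terms come from shrinking the signal, selecting irrelevant features, and memorizing the noise.

**A suitable mask is minimax optimal.**

**Theorem 3.** *Let Assumptions 2 and 3 hold.*

*(a) For $k^*=\lfloor d/\sqrt{\pi\log(d/s)}\rfloor$,*

$$\sup_{\hat\beta\in\mathcal B_{k^*}}R(\hat\beta)\le(1+o_P(1))\,\sigma^2\Big[\frac{2s\log(d/s)}{n}+\frac{\pi n}{2d}\Big].$$

*(b) W.h.p., every interpolator has $R\ge(1-o(1))\sigma^2n/d$.*

*(c) Suppose the noise is Gaussian. For every $\varepsilon>0$ and every sequence of estimators, there are $s$-sparse targets for which $R\ge(2-\varepsilon)\sigma^2s\log(d/s)/n$ w.h.p.*

Hence the worst-case risk of FSAM is asymptotically within a factor $1+\pi/2$ of that of the best interpolating procedure. If $n^2=o(sd\log d)$, and in particular if $d\ge n^2$, no estimator has a smaller leading constant. Parts (b) and (c) are known for Gaussian features (Muthukumar et al., 2020; Su and Candès, 2016). We include short proofs for binary features.

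**Above the threshold, the mask has no effect on the solutions.**

**Theorem 4.** *Let Assumptions 2 and 3 hold and fix $\varepsilon>0$. There is an absolute constant $c>0$ such that w.h.p., for all $k\ge(1+\varepsilon)k_c$,*

$$\mathcal B_k=\mathcal B_{2d}\qquad\text{and}\qquad\inf_{\hat\beta\in\mathcal B_k}R(\hat\beta)\ge\frac{c\,\sigma^2}{\log(d/n)} .$$

For example, take $d=n^2$ and $s$ fixed. Then FSAM with $k=k^*$ has risk at most $(4+o_P(1))\sigma^2s\log(n)/n$, while SAM has risk at least $c\sigma^2/\log n$.

## 6 Analysis and Discussion

### 6.1 Choosing the Mask Size

Let $d=n^\gamma$, $s=n^\vartheta$ and $k\sim\omega d/\sqrt{\pi\log n}$. Suppose the target has $s$ entries of magnitude at least $\sigma\lambda/\sqrt n$. For $\omega^{-2}>\gamma-1$, Theorem 2 gives

$$R=\sigma^2\,n^{-\min\{1-\vartheta,\ \gamma-1,\ \omega^{-2}-\gamma+1\}+o_P(1)} .$$

For $\omega^{-2}<\gamma-1$, Theorem 4 rules out every polynomial rate. The choice $k=\lfloor d/\sqrt{\pi\log d}\rfloor$ attains the optimal rate with no knowledge of $s$ or $\sigma$.

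The perturbed fraction $k^*/(2d)$ varies slowly. It falls from about 9% to about 6% as $d/s$ grows from $10^4$ to $10^9$. This is close to the 10% selected by Zhong et al. (2022), although our theorems make no claim about language models.

### 6.2 Why Does the Mask Help?

By (1), FSAM splits its predictor into a part $a$ penalized in $\ell_1$ and a part $b$ penalized in $\ell_\infty$. Fitting a well-spread residual $r$ with $b$ requires $\|b\|_\infty\approx\|r\|/(\mu d)$. Thus $a$ approximately minimizes $\lambda\|a\|_1+\|y-Xa\|$. This is the square-root Lasso (Belloni et al., 2011), whose tuning does not depend on $\sigma$. The mask size plays the role of its regularization parameter.

### 6.3 Does FSAM Find Flatter Minima?

At an interpolator, the Hessian of the average loss has diagonal $4w\odot w$. SAM therefore minimizes its trace, while FSAM minimizes the sum of its $k$ largest diagonal entries. By Theorems 3 and 4, $\mathcal B_{k^*}$ and $\mathcal B_{2d}$ are disjoint w.h.p. So FSAM generalizes better at minima whose Hessian trace is strictly *larger*.

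## 7 Conclusion

In noisy sparse regression, the Fisher mask changes the statistical rate of SAM. Masks above $k_c$ leave the solutions of SAM unchanged. Masks below $k_c$ separate the signal from the noise, and a mask of size $k^*$ attains the exact minimax risk in high dimension.

## Limitations

The results concern diagonal networks, binary features and batch size one. Binary features make the Fisher ranking independent of the sampled examples. We prove convergence for the SGD update with a small radius and decreasing steps, and we give no rate in $t$. For the adaptive update we only identify interpolating limits. Finally, the comparison is between methods trained to zero loss. It does not exclude improving dense SAM by early stopping or by a radius large enough to prevent interpolation.

## A Appendix

### A.1 The Limit of Training

Write $p=w\odot w$, $\alpha=\rho/\|w\|$ and $M=\langle m,p\rangle$. Fix $\hat\beta\in\mathcal B_k$, and let $p^*\in\mathbb R^{2d}_{\ge0}$ list its positive and negative parts. Then

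$$\|p^*\|_{(k)}=J_k,\qquad \langle\tilde x_i,p-p^*\rangle=r_i,\qquad \|\beta(w)\|_{(k)}\le\|p\|_{(k)}.$$

**Lemma 1.** *If $\alpha\le1$, then $\nabla\ell_i(w+\epsilon)=2G_i\odot w$, where*

$$G_i=c_i\big(\operatorname{sgn}(r_i)\tilde x_i+\alpha m\big),\qquad |r_i|+\alpha M\le c_i\le|r_i|+3\alpha M .$$

*In particular, $\langle G_i,p-p^*\rangle\ge c_i\big(|r_i|+\alpha(M-J_k)\big)$.*

*Proof.* We have $w+\epsilon=w\odot(\mathbf 1+\alpha\operatorname{sgn}(r_i)\,m\odot\tilde x_i)$. The entries of $\tilde x_i$ are signs, so the residual at this point is

$$\tilde r_i=r_i+2\alpha\operatorname{sgn}(r_i)M+\alpha^2\langle\tilde x_i,m\odot p\rangle .$$

The gradient there is $2\tilde r_i(\tilde x_i+\alpha\operatorname{sgn}(r_i)m)\odot w$. Take $c_i=\operatorname{sgn}(r_i)\tilde r_i$ and use $|\langle\tilde x_i,m\odot p\rangle|\le M$. The last claim follows from $\langle m,p^*\rangle\le J_k$. ∎

Put $H=n\sqrt d/\sigma_{\min}(X)\ge1$, and define

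$$\bar r=\frac1n\sum_i|r_i|,\qquad \bar c=\frac1n\sum_ic_i,\qquad \Gamma=\|p\|_{(k)}-J_k+H\bar r,\qquad E=\|p\|_{(k)}-M .$$

The quantity $E\ge0$ measures how stale the mask is.

**Lemma 2.** *We have $\Gamma\ge0$. If $\alpha\le1/(6H)$, then*

$$\frac1n\sum_i\langle G_i,p-p^*\rangle\ge\bar c\,\big(\bar r/6+\alpha\Gamma-\alpha E\big).$$

*Proof.* A dual solution $\nu$ of (2) satisfies $\|\nu\|\le\sqrt d/\sigma_{\min}(X)$. Hence

$$\|p\|_{(k)}\ge\langle X^\top\nu,\beta(w)\rangle=J_k+\langle\nu,r\rangle\ge J_k-H\bar r .$$

Next, Lemma 1 gives $\frac1n\sum_ic_i|r_i|\ge\bar r(\bar r+\alpha M)\ge\bar r\bar c/3$. Average the last inequality of Lemma 1 over $i$ and substitute $M-J_k=\Gamma-H\bar r-E$. ∎

**Proof of Theorem 1.** We use the entropy potential that is standard for diagonal networks:

$$V(p)=\sum_jV_j(p_j),\qquad V_j(p_j)=p_j^*\log(p_j^*/p_j)-p_j^*+p_j\ge0 .$$

By Lemma 1, one step multiplies $p_j$ by $(1-2\eta_tG_{i,j})^2$. When $p_t$ is bounded, $\alpha\le1$ and $\eta_t$ is small, this gives

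$$V(p_{t+1})=V(p_t)-4\eta_t\langle G_i,p_t-p^*\rangle+O(\eta_t^2),\qquad\|p_{t+1}-p_t\|_1=O(\eta_t).\tag{4}$$

(a) Let $A=\|p^*\|_1\ge\|y\|_\infty$ and $\mathcal K=\{p:V(p)\le V(p_0)+A\}$. The log-sum inequality gives $V(p)\ge A\log(A/\|p\|_1)-A+\|p\|_1$. Also $V(p_0)\le A\log(A/\min_jp_{0,j})-A+\|w_0\|^2$. Therefore $\mathcal K$ is bounded, and on $\mathcal K$

$$\|w\|^2=\|p\|_1\ge\min_jw_{0,j}^2\,\exp\big(-1-\|w_0\|^2/\|y\|_\infty\big).$$

Since $\exp(1/2)/10<1/6$, the bound on $\rho$ gives $\alpha\le1/(6H)$ on $\mathcal K$. Moreover, $\alpha$ is bounded away from zero there.

We may assume that $\sum\eta_t^2$ is smaller than any prescribed constant, since otherwise the claim is vacuous for large $C$. Consider times before the first exit from $\mathcal K$. If the mask was last refreshed at time $t'$, then

$$E_t\le2\|p_t-p_{t'}\|_1\le C\sum_{l=t'}^{t-1}\eta_l .$$

It follows that $\sum\eta_tE_t\le C\sum\eta_t^2$. It also follows that $M\ge\|p\|_1/(2d)-E_t$ is bounded away from zero, and hence so is $\bar c$. Put $\Delta=\bar r+\Gamma$, which is a nonnegative Lipschitz function of $p$. Lemma 2 and (4) give

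$$V(p_{t+1})\le V(p_t)-c\,\eta_t\Delta(p_t)+\eta_tD_t+C\eta_t(\eta_t+E_t),$$

where the $D_t$ are bounded martingale differences.

By Doob's inequality, the stopped martingale $\sum\eta_tD_t$ stays below $A/2$ with probability at least $1-C\sum\eta_t^2$. The last terms sum to at most $A/2$. On this event the process never leaves $\mathcal K$, and $\sum\eta_t\Delta(p_t)<\infty$.

Since $\sum\eta_t=\infty$, we get $\liminf\Delta(p_t)=0$. The increments of $\Delta(p_t)$ are $O(\eta_t)$. So each sufficiently late upcrossing of an interval $[\varepsilon,2\varepsilon]$ adds at least $c\varepsilon^2$ to the convergent sum, and there are only finitely many. Thus $\Delta(p_t)\to0$. Every limit point has zero residuals and $\|p\|_{(k)}=J_k$, so its predictor lies in $\mathcal B_k$.

(b) Suppose that $\|p_\infty\|_{(k)}>J_k$. We have $E_t\to0$, and $\alpha<1$ eventually. Lemma 1 then gives $\langle G_i,p_t-p^*\rangle\ge c>0$ for all $i$ and all large $t$.

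Let $h_t=\sqrt{\hat v_t}$ in the adaptive version and $h_t=\mathbf 1$ otherwise. The potential

$$V^h(p)=\frac{\sum_jh_jV_j(p_j)}{\prod_lh_l}$$

is nonincreasing in each $h_l$. The expansion (4) holds for $\sum_jh_{t,j}V_j$, because the weights cancel the scaling of the step. Hence $V^{h_t}(p_t)$ eventually falls by at least $c'\eta_t$ per step. This contradicts $V^h\ge0$. So $\|\beta(w_\infty)\|_{(k)}\le\|p_\infty\|_{(k)}\le J_k$. ∎

### A.2 Probabilistic Tools

By scaling, take $\sigma=1$. Put

$$L=\log d,\qquad N=\|\xi\|,\qquad \zeta=\xi/N,\qquad z=X^\top\zeta,\qquad S=\operatorname{supp}\beta^* .$$

By the law of large numbers, we may condition on $\xi$ and assume that $N^2/n\to1$ and $\|\zeta\|_4^4=O(1/n)$. In particular, $\|\zeta\|_\infty=O(n^{-1/4})$. Assumption 3 gives $\lambda_c^2\asymp L\asymp\log n$.

Let $U$ be uniform on $\{\pm1\}^n$, and let $\bar\Phi(u)=\mathbb P(Z\ge u)$. For $u\ge1$ we have $\psi(u)\asymp u^{-2}\bar\Phi(u)\asymp u^{-3}\exp(-u^2/2)$. We use four published results.

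**(F1)** (Jing et al., 2003, specialized to signs.) If $\|\theta\|=1$ and $0\le u\le\|\theta\|_\infty^{-1/3}$, then

$$\big|\mathbb P(\langle U,\theta\rangle\ge u)/\bar\Phi(u)-1\big|\le C(1+u)^3\|\theta\|_\infty .$$

**(F2)** (Vershynin, 2018, Theorems 4.6.1 and 9.1.1.) W.h.p. $\|X\|_{\rm op}\le\sqrt d+C\sqrt n$. Also $\mathbb E\sup_{\|v\|_1\le1}\big|\|Xv\|-\sqrt n\|v\|\big|\le C\sqrt L$.

**(F3)** (Blumer et al., 1989.) Take $d$ i.i.d. points in $\mathbb R^n$ and $q\ge8/d$. With probability at least $1-2(6d)^{n+1}2^{-qd/2}$, every closed halfspace of probability greater than $q$ contains one of the points.

**(F4)** (Hayakawa et al., 2021, Theorem 14.) Suppose every closed halfspace containing a given point of $\mathbb R^n$ has probability at least $3n/d$. Then that point lies in the convex hull of $d$ i.i.d. samples with probability at least $1-2^{-n}$.

By (F2), Markov's inequality and Hoeffding's inequality, w.h.p.

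$$\|z\|_\infty\le L,\qquad\big|\|Xv\|-\sqrt n\|v\|\big|\le L\|v\|_1\quad\text{for all }v\in\mathbb R^d.\tag{5}$$

Define

$$\varphi(\theta)=\mathbb E|\langle U,\theta\rangle|,\qquad \hat\varphi(\theta)=\|X^\top\theta\|_1/d,\qquad W(u)=\sum_j(|z_j|-u)_+^2 .$$

**Lemma 3.** *If $\|\theta\|=1$, then $|\varphi(\theta)-\mu|\le C\|\theta\|_4^4$.*

*Proof.* We follow the Fourier method of Haagerup (1981). Discard zero entries, and put $q=\|\theta\|_4^4$ and $T=q^{-1/4}\ge1$. Then

$$\varphi(\theta)-\mu=\frac2\pi\int_0^\infty\Big(\exp(-t^2/2)-\prod_i\cos(\theta_it)\Big)\frac{dt}{t^2}.$$

For $|u|\le1$ we have $-u^2/2-u^4\le\log\cos u\le-u^2/2$. So on $[0,T]$ the bracket lies between $0$ and $qt^4\exp(-t^2/2)$, and it contributes $O(q)$. On $[T,\infty)$ the Gaussian term contributes $O(T^{-4})=O(q)$.

For the product, use $|\cos u|\le\exp(-\frac12\sin^2u)$ and Jensen's inequality:

$$\prod_i|\cos(\theta_it)|\le\sum_i\theta_i^2\exp\Big(-\frac{\sin^2(\theta_it)}{2\theta_i^2}\Big)\le\sum_i\theta_i^2\exp\Big(-\frac2{\pi^2}\operatorname{dist}\big(t,\tfrac{\pi}{|\theta_i|}\mathbb Z\big)^2\Big).$$

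Integrate the $i$-th exponential against $t^{-2}$ over $[T,\infty)$, splitting according to the nearest lattice point $l\pi/|\theta_i|$. The piece $l=0$ contributes $O(q)$, and each piece $l\ge1$ contributes $O(\theta_i^2/l^2)$. Summing with weights $\theta_i^2$ gives $O(q)$. ∎

**Lemma 4.** *For deterministic $1\le u\le L$,*

$$W(u)=(1+o(1))\,d\psi(u)+O_P\big(1+\sqrt{d\psi(u)}\big).$$

*Proof.* For $q\in\{2,4\}$, write $\mathbb E(|z_j|-u)_+^q=\int_0^\infty qt^{q-1}\mathbb P(|z_j|\ge u+t)\,dt$. Apply (F1) for $t\le L$ and Hoeffding's inequality for $t>L$. The integral equals $(1+o(1))\mathbb E(|Z|-u)_+^q+o(1/d)$. The $z_j$ are independent and $\mathbb E(|Z|-u)_+^4\le C\psi(u)$, so Chebyshev's inequality finishes the proof. ∎

### A.3 The Risk Below the Threshold

In this subsection $\lambda$ and $\delta$ are as in Theorem 2. Since $d\psi(\lambda)/n\le C\exp(-\sqrt{\lambda_c})$, we have

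$$\delta L^q\to0\ \text{ for every fixed }q,\qquad n\delta^2/s\to\infty .$$

Let $P$ be the orthogonal projection onto $\zeta^\perp$, and put

$$e=\frac1d\sum_j\big(X_j\operatorname{sgn}z_j-\mathbb E[X_j\operatorname{sgn}z_j]\big).$$

**Lemma 5.**

*(i) W.h.p., $\frac12\|\theta\|\le\hat\varphi(\theta)\le2\|\theta\|$ for all $\theta$. Also $\hat\varphi(\zeta)=\mu+o_P(\delta)$.*

*(ii) We have $\|e\|=O_P(\delta)$, $\langle e,\zeta\rangle=o_P(\delta)$ and $\|X^\top e\|_\infty=O_P(L\delta)$.*

*(iii) For fixed $K$, uniformly over $h\perp\zeta$ with $\|h\|\le K\delta$,*

$$\hat\varphi(\zeta+h)=\hat\varphi(\zeta)+\langle e,h\rangle+\tfrac\mu2\|h\|^2+o_P(\delta^2).$$

*Proof.* (i) Symmetrization and contraction give $\mathbb E\sup_{\|\theta\|\le1}|\hat\varphi(\theta)-\varphi(\theta)|\le C\sqrt{n/d}$. On the unit sphere, $3^{-1/2}\le\varphi\le1$ by Hölder's inequality, since $\mathbb E\langle U,\theta\rangle^4\le3$. Finally, $\hat\varphi(\zeta)-\varphi(\zeta)=O_P(d^{-1/2})$, and $\varphi(\zeta)=\mu+O(1/n)$ by Lemma 3.

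(ii) We have $\mathbb E\|e\|^2\le n/d$ and $\langle e,\zeta\rangle=\hat\varphi(\zeta)-\varphi(\zeta)$. Let $e^{(j)}$ be $e$ without its $j$-th summand. It is independent of $X_j$, and $\|e-e^{(j)}\|\le2\sqrt n/d$. By Hoeffding's inequality, w.h.p. $|\langle X_j,e^{(j)}\rangle|\le L\|e^{(j)}\|$ for all $j$. Thus $\|X^\top e\|_\infty\le L(\|e\|+2\sqrt n/d)+2n/d$.

(iii) Lemma 3 gives $\varphi(\zeta+h)-\varphi(\zeta)=\frac\mu2\|h\|^2+O(1/n+\delta^4)$. Define

$$\chi_h(U)=|\langle U,\zeta+h\rangle|-|\langle U,\zeta\rangle|-\operatorname{sgn}(\langle U,\zeta\rangle)\langle U,h\rangle .$$

It remains to show that $\frac1d\sum_j\chi_h(X_j)-\mathbb E\chi_h(U)=o_P(\delta^2)$ uniformly in $h$. We split $\chi_h$ according to whether $|\langle U,\zeta\rangle|\le1/L$. This event has probability $o(1)$ by the central limit theorem.

On this event, $\chi_h$ is a $2$-Lipschitz function of $\langle U,h\rangle$ that vanishes at zero. Symmetrization and contraction bound the expected supremum of this part by

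$$CK\delta\sqrt{\frac nd\,\mathbb P\big(|\langle U,\zeta\rangle|\le1/L\big)}=o(\delta^2).$$

Off this event, $0\le\chi_h\le2(|\langle U,h\rangle|-1/L)_+$. The mean of this part is at most $6L^3\|h\|^4=o(\delta^2)$. For the empirical sum, (5) and $K\delta L\le1/(2L)$ give

$$\sum_j\Big(|\langle X_j,h\rangle|-\frac1L\Big)_+=\max_{\|b\|_\infty\le1}\Big(\langle h,Xb\rangle-\frac{\|b\|_1}L\Big)\le\max_{t\ge0}\Big(K\delta\sqrt{nt}-\frac t{2L}\Big)=\frac{K^2\delta^2nL}{2}.$$

This is $o(d\delta^2)$. ∎

Let $\|r\|_*=\max_{\theta\ne0}\langle\theta,r\rangle/\hat\varphi(\theta)$. By duality, $\|r\|_*=d\min\{\|b\|_\infty:Xb=r\}$.

**Lemma 6.** *For fixed $K$, uniformly over $\|r-\zeta\|\le K\delta$,*

$$\hat\varphi(\zeta)\|r\|_*=\langle\zeta,r\rangle+O_P(\delta^2).$$

*Moreover, every maximizer in the definition of $\|r\|_*$ is a positive multiple of a vector $\zeta+Pr-e/\mu+o_P(\delta)$, where the error is measured in Euclidean norm.*

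*Proof.* Let $\tau=\|r\|_*$, which lies in $[\|r\|/2,\,2\|r\|]$. A maximizer $\theta$ has $\langle\theta,r\rangle=\tau\hat\varphi(\theta)\ge\|r\|\|\theta\|/4$, so $\langle\theta,\zeta\rangle>0$. Rescale it to $\zeta+h^*$ with $h^*\perp\zeta$.

The function $F(h)=\hat\varphi(\zeta+h)-\langle\zeta+h,r\rangle/\tau$ on $\zeta^\perp$ is convex and nonnegative, and it vanishes at $h^*$. Put $q=P(r/\tau-e)/\mu$, so that $\|q\|=O_P(\delta)$. By Lemma 5, on balls of radius $O_P(\delta)$,

$$F(h)=F(0)+\tfrac\mu2\big(\|h-q\|^2-\|q\|^2\big)+o_P(\delta^2).$$

For fixed $\varepsilon>0$, w.h.p. $F>F(q)$ on the sphere $\|h-q\|=\varepsilon\delta$. Convexity then places $h^*$ inside this sphere. Hence $h^*=q+o_P(\delta)$ and $F(0)=O_P(\delta^2)$, and the latter is the first claim. It implies $\tau=1/\mu+O_P(\delta)$, so $q=Pr-e/\mu+o_P(\delta)$. ∎

**Proof of Theorem 2.** Take $\hat\beta\in\mathcal B_k$ and an optimal split $\hat\beta=a+b$ in (1). Then $a$ minimizes

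$$\|a\|_1+(\mu/\lambda)\|y-Xa\|_* ,\tag{6}$$

and the minimum is $J_k$. Put $v=a-\beta^*$ and $\tau=\|\xi-Xv\|_*=d\|b\|_\infty$. All estimates below are uniform in these choices.

*Step 1: localization.* Put $\lambda_1=\lambda\hat\varphi(\zeta)/\mu=\lambda+o_P(1/\lambda)$. Compare $a$ with $\beta^*$ in (6), multiply by $\lambda_1$, and apply Lemma 6 with $r=\zeta$:

$$\lambda_1(\|a\|_1-\|\beta^*\|_1)+\tau\hat\varphi(\zeta)\le N+O_P(N\delta^2).\tag{7}$$

Since $\|\beta^*\|_1-\|a\|_1\le\sqrt s\|v\|$, this gives $\tau=O_P(\sqrt n+\sqrt n\,\delta\|v\|)$.

Let $h=-K\delta\,PXv/\|PXv\|$, or $h=0$ if $PXv=0$. The constant $K$ is chosen below. From $\tau\hat\varphi(\zeta+h)\ge\langle\zeta+h,\xi-Xv\rangle$ and Lemma 5,

$$\tau\hat\varphi(\zeta)\ge N-\langle z,v\rangle+K\delta\|PXv\|-O_P(\tau\delta^2).$$

Together with (7), this yields

$$K\delta\|PXv\|+Q\le O_P\big((N+\tau)\delta^2\big),\qquad Q:=\lambda_1(\|a\|_1-\|\beta^*\|_1)-\langle z,v\rangle.\tag{8}$$

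Put $u=\lambda-2/\lambda$. Then $\psi(u)\le C\psi(\lambda)$, so $W(u)\le Cn\delta^2$ w.h.p. by Lemma 4. We also have

$$\|a\|_1-\|\beta^*\|_1\ge\|v\|_1-2\sqrt s\|v\|,\qquad\langle z,v\rangle\le u\|v\|_1+\sqrt{W(u)}\,\|v\|.$$

Hence w.h.p. $Q\ge\|v\|_1/\lambda-C_0\sqrt n\,\delta\|v\|$, where $C_0$ is an absolute constant. By (5), $\|PXv\|\ge\|Xv\|-|\langle z,v\rangle|\ge\sqrt n\|v\|-2L\|v\|_1$.

Take $K=C_0+2$ in (8), and use $\delta L\lambda\to0$ and the bound on $\tau$. We obtain $\sqrt n\,\delta\|v\|+\|v\|_1/(2\lambda)\le O_P(\sqrt n\,\delta^2)$. With (5), this gives

$$\|v\|=O_P(\delta),\qquad\|v\|_1=O_P(L\sqrt n\,\delta^2),\qquad\|Xv\|=O_P(\sqrt n\,\delta).\tag{9}$$

Lemma 6 now applies to $r=\zeta-Xv/N$. It gives $\tau=N(1/\mu+O_P(\delta))$, and therefore

$$J_k=\|\beta^*\|_1+N\big(1/\lambda+O_P(\delta)\big).\tag{10}$$

*Step 2: comparison with soft thresholding.* The optimality condition for (6) provides a maximizer $\theta$ for $r$ and a vector $g\in\partial\|a\|_1$ such that

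$$X^\top\theta=\hat\lambda g,\qquad \hat\lambda=\lambda\hat\varphi(\theta)/\mu .$$

By (5) and (9), $\langle\zeta,Xv\rangle/N=o_P(\delta)$. So by Lemma 6 we may scale $\theta$ to satisfy

$$\theta=\zeta-Xv/N-e/\mu+f,\qquad\|f\|=o_P(\delta).\tag{11}$$

In particular, $\|\theta-\zeta\|=O_P(\delta)$ and $|\hat\lambda-\lambda|=O_P(L\delta)$.

Let $a^\circ$ be obtained by soft thresholding $\beta^*+(N/n)z$ at level $N\lambda/n$, and put $v^\circ=a^\circ-\beta^*$. Then $z-(n/N)v^\circ=\lambda g^\circ$ for some $g^\circ\in\partial\|a^\circ\|_1$. Soft thresholding is $1$-Lipschitz and $\|z_S\|^2=O_P(s)$, so

$$\|v^\circ_S\|=\Big(\sum_j\min\{\beta_j^{*2},N^2\lambda^2/n^2\}\Big)^{1/2}+O_P\big(\sqrt{s/n}\big).$$

Off $S$ we have $|v_j^\circ|=(N/n)(|z_j|-\lambda)_+$, so $\|v^\circ_{S^c}\|^2=(N/n)^2(W(\lambda)-O_P(s))$. Lemma 4 then gives

$$\|v^\circ\|^2=\sum_j\min\{\beta_j^{*2},\lambda^2/n\}+d\psi(\lambda)/n+o_P(\delta^2).\tag{12}$$

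Since $(|z_j|-\lambda)_+\le\lambda(|z_j|-u)_+^2$, we also have $\|v^\circ\|_1\le(N/n)(s\lambda+\|z_S\|_1+\lambda W(u))$. Thus $v^\circ$ satisfies the bounds (9), and so does $D=v-v^\circ=a-a^\circ$.

Monotonicity of the subdifferential gives $\langle g-g^\circ,D\rangle\ge0$. Substituting (11) and using Lemma 5(ii),

$$\frac{\langle Xv,XD\rangle-n\langle v^\circ,D\rangle}N\le\Big(\frac{\|X^\top e\|_\infty}\mu+|\hat\lambda-\lambda|\Big)\|D\|_1+\|f\|\|XD\|=o_P(\sqrt n\,\delta^2).$$

Applying (5) to $v\pm D$ and polarizing gives $\langle Xv,XD\rangle=n\langle v,D\rangle+o_P(n\delta^2)$. The left side above is therefore $(n/N)\|D\|^2+o_P(\sqrt n\,\delta^2)$. Hence $\|D\|=o_P(\delta)$, and (12) also holds for $\|v\|^2$.

*Step 3: the cost of interpolation.* Since $Xb=\xi-Xv$,

$$\langle X^\top\theta,b\rangle=\tau\hat\varphi(\theta)=\|b\|_\infty\|X^\top\theta\|_1 .$$

So $|b_j|=\tau/d$ whenever $\langle X_j,\theta\rangle\ne0$. The number of remaining indices is at most

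$$\#\{j:|z_j|\le1/L\}+Ld\,\hat\varphi(\theta-\zeta)=o_P(d).$$

Therefore $\|b\|^2=(1+o_P(1))\tau^2/d=(1+o_P(1))\pi n/(2d)$. Finally, $|\langle v,b\rangle|\le\|v\|_1\tau/d=o_P(\delta^2)$. Expanding $R(\hat\beta)=\|v+b\|^2$ proves (3). ∎

### A.4 Optimality

**Proof of Theorem 3.** (a) For $k=k^*$ we have $0\le\lambda-\sqrt{2\log(d/s)}=o(1)$. Since $n/s\ge n^\kappa$, we have $\lambda-\lambda_c\to\infty$, so Theorem 2 applies. The first term of (3) is at most $s\lambda^2/n$, and $d\psi(\lambda)=O(s)$.

(b) Every interpolator satisfies $N\le\|X\|_{\rm op}\|\beta-\beta^*\|$. Apply (F2).

(c) We use a block prior, as in Su and Candès (2016). Fix $\varepsilon\in(0,1)$ and take $s$ disjoint blocks of $B=\lfloor d/s\rfloor$ coordinates. Independently in each block, place one entry of height $A$ at a uniform position, where $nA^2=2(1-\varepsilon)\log B$.

Fix a block. Condition on $X$, on the other blocks and on any randomness of the estimator. Let $\mathbb P_j$ be the law of $y$ when the entry is at position $j$, and let $\mathbb P_0$ be the law with no entry in this block. Every column has squared norm $n$. So under $\mathbb P_j$, the variable $\log(d\mathbb P_j/d\mathbb P_0)$ is normal with mean $(1-\varepsilon)\log B$ and variance $2(1-\varepsilon)\log B$. It exceeds $(1-\varepsilon/2)\log B$ with probability $o(1)$.

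Let $\mathcal E_j$ be the event that the estimate on this block is within squared distance $(1-\varepsilon)A^2$ of the $j$-th candidate. On $\mathcal E_j$, the block estimate has norm at most $2A$ and $j$-th entry at least $\varepsilon A/2$. So at most $16/\varepsilon^2$ of these events can occur together, and

$$\frac1B\sum_j\mathbb P_j(\mathcal E_j)\le o(1)+B^{-\varepsilon/2}\sum_j\mathbb P_0(\mathcal E_j)=o(1).$$

By Markov's inequality, all but $o_P(s)$ blocks have squared error greater than $(1-\varepsilon)A^2$. Thus $R\ge2(1-\varepsilon)^3s\log(d/s)/n$ w.h.p. under the prior, and hence for some target in its support. Since $\varepsilon$ is arbitrary, the claim follows. ∎

### A.5 The Solutions Above the Threshold

For $\nu\in\mathbb R^n$, let $\nu'$ keep its $\lceil L^5\rceil$ entries of largest magnitude, and put $\nu''=\nu-\nu'$. This type of split goes back to Montgomery-Smith (1990).

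**Lemma 7.** *For large $n$, all $\nu\ne0$ and all $1\le u\le\lambda_c$,*

$$\mathbb P\big(\langle U,\nu\rangle\ge\tfrac14\|\nu'\|+u\|\nu''\|\big)\ge\frac{\bar\Phi(u)}{30},\qquad\tfrac14\|\nu'\|+u\|\nu''\|\ge\tfrac18\|\nu'\|+u\langle\zeta,\nu\rangle .$$

*Proof.* The Paley–Zygmund inequality and symmetry give $\mathbb P(\langle U,\nu'\rangle\ge\|\nu'\|/2)\ge3/32$. The variables $\langle U,\nu'\rangle$ and $\langle U,\nu''\rangle$ are independent.

If $u\|\nu''\|\le\|\nu'\|/4$, it suffices to note that $\mathbb P(\langle U,\nu''\rangle\ge0)\ge1/2$. Otherwise $\|\nu''\|_\infty\le L^{-5/2}\|\nu'\|\le4uL^{-5/2}\|\nu''\|$. Since $u^4\le4L^2$, (F1) then gives $\mathbb P(\langle U,\nu''\rangle\ge u\|\nu''\|)\ge\bar\Phi(u)/2$. This proves the first claim.

The second follows from $u\langle\zeta,\nu'\rangle\le u\lceil L^5\rceil^{1/2}\|\zeta\|_\infty\|\nu'\|\le\|\nu'\|/8$. ∎

**Proof of Theorem 4.** *Step 1: the solution sets agree.* Let $\nu$ solve the dual problem in (2) for $k=d$. Then $J_d=\langle y,\nu\rangle\le\|\beta^*\|_1+N\langle\zeta,\nu\rangle$. Also $J_d\ge J_{k_1}$ for $k_1=\lfloor\mu d/(\lambda_c+\lambda_c^{-1/2})\rfloor$. Applying (10) at $k_1$ gives

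$$\lambda_c\langle\zeta,\nu\rangle\ge1-o_P(1/\lambda_c).\tag{13}$$

Take $u=\lambda_c-\lambda_c^{-1/2}$. For large $n$,

$$\frac{\bar\Phi(u)}{30}\ge\frac{c\,n}{d\,\lambda_c}\exp\big(\sqrt{\lambda_c}\big)>\frac{nL^2}{d}.$$

By (F3), w.h.p. every halfspace in Lemma 7 at this level contains a column of $X$. Consequently

$$1\ge\|X^\top\nu\|_\infty\ge\tfrac14\|\nu'\|+u\|\nu''\|\ge\tfrac18\|\nu'\|+u\langle\zeta,\nu\rangle .$$

This gives $\|\nu''\|\le1/u$ and, by (13), $\|\nu'\|=o_P(1/\lambda_c)$. So $\|\lambda_c\nu\|\le1+o_P(1)$, and (13) forces $\|\lambda_c\nu-\zeta\|=o_P(1)$. By Lemma 5(i),

$$\|X^\top\nu\|_1=d\,\hat\varphi(\nu)=(1+o_P(1))\,k_c .$$

Thus w.h.p. $\|X^\top\nu\|_1\le k-1$ for all $k\ge(1+\varepsilon)k_c$. For such $k\le d$ and any $\beta\in\mathcal B_k$, (1) gives

$$\|\beta\|_{(k)}=J_k\le J_d=\langle X^\top\nu,\beta\rangle\le\|\beta\|_{(k-1)} .$$

Hence $\beta$ has fewer than $k$ nonzero entries, and $\|\beta\|_1=J_k=J_d$. So $\mathcal B_k\subseteq\mathcal B_d$. Conversely, every $\beta\in\mathcal B_d$ has $\|\beta\|_{(k)}\le J_d=J_k$. For $k>d$ the sets agree by definition.

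*Step 2: the risk is large.* Now choose $u$ with $\bar\Phi(u)=90n/d$. For large $n$ we have $2\le u\le\lambda_c$. By Lemma 7, every closed halfspace containing $u\zeta$ has probability at least $3n/d$. By (F4), w.h.p. $u\zeta$ is a convex combination of the columns of $X$. Hence $J_d\le\|\beta^*\|_1+N/u$.

Take $\hat\beta\in\mathcal B_d$ and put $v=\hat\beta-\beta^*$. Then $\|v\|_1\le N/u+2\sqrt s\|v\|$. Lemma 4 gives $W(u-1/u)\le Cn/u^2$ w.h.p. Since $Xv=\xi$,

$$N=\langle z,v\rangle\le\Big(u-\frac1u\Big)\|v\|_1+\sqrt{W(u-1/u)}\,\|v\|\le N-\frac N{u^2}+\Big(2u\sqrt s+\frac{C\sqrt n}u\Big)\|v\| .$$

Because $u^2\sqrt s=o(\sqrt n)$, it follows that $\|v\|\ge c/u\ge c/\lambda_c$. Squaring proves the theorem. ∎
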